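# Perfect matchings with conflict pairs and quadratic bottleneck assignment: a complexity classification for all bipartite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the underlying bipartite graph $G$ determines the complexity of perfect matching problems with arbitrary conflict pairs. Let $\tau(G)$ be the least number of subgraphs of maximum degree two such that every perfect matching of $G$ lies in one of them. In time polynomial in $\tau(G)$ and the size of $G$, one can decide feasibility, solve the quadratic bottleneck assignment problem on $G$, and approximate the minimum cost within a factor of two when costs are nonnegative. Conversely, conflict pairs on any bipartite $G$ can express 3-colourability of an arbitrary graph on $\Omega(\log\tau(G))$ nodes. Under the non-uniform exponential time hypothesis, this classifies all classes of bipartite graphs. Feasibility and the bottleneck problem are polynomially solvable exactly when $\tau$ is polynomially bounded, and the minimum cost problem exactly when the number of perfect matchings is.

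*Keywords:* Matching problem; Conflict pairs; Quadratic bottleneck assignment; 2-satisfiability

## 1. Introduction

In the *minimum cost perfect matching problem with conflict pair constraints* (MCPMPC) we are given a graph $G$, edge costs, and a set of pairs of edges. We seek a cheapest perfect matching containing none of these pairs. On bipartite graphs, the feasibility question is the decision form of the *quadratic bottleneck assignment problem* (QBAP), with $G$ describing the permitted assignments.

Darmann et al. [1] proved that the MCPMPC is strongly NP-hard even when the conflict pairs are disjoint. Öncan, Zhang and Punnen [2] therefore turned to restrictions on $G$. They proved NP-hardness for disjoint 4-cycles, and obtained polynomial cases by restricting the graph and the conflicts together. Further special cases and parameterized results appear in [3,4], and polynomial cases of the QBAP with structured costs in [5]. For paths avoiding forbidden pairs, German [6] gave tractable cases with arbitrary pairs and exponentially many paths. We know of no earlier characterization of the underlying graphs on which matching with arbitrary conflicts is tractable.

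In this paper we give one for bipartite graphs. Our starting point is that, on the disjoint 4-cycles of [2], feasibility is easy although optimization is hard: each cycle is a Boolean variable and each conflict is a 2-clause. Feasibility stays easy if the perfect matchings can be divided among polynomially many such 2-SAT instances. We show how to find such a division whenever one exists. We then show, under the non-uniform exponential time hypothesis, that there is no other polynomial case. No closure property of the graph class is assumed.

The main difficulty is that the lower bound must be linear in $\log\tau(G)$. Losing any unbounded factor would leave some classes unclassified. The proof uses counting inequalities of Gurvits [7] and of Anari, Oveis Gharan and Vinzant [8], and a shattering lemma of Kerr and Li [9]. It also borrows random labelling from Micciancio's probabilistic Sauer lemma [10], and the idea of protrusion decompositions from [11].

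Section 2 states the results and derives the classification. Section 3 proves a structure theorem, from which Section 4 obtains the algorithm and Section 5 the lower bound. Section 6 contains concluding remarks.

## 2. Complexity and polynomially solvable cases

Let $G=(V,E)$ be a simple bipartite graph with $n\ge4$ nodes, divided into left and right nodes, and with $\Phi(G)\ge1$ perfect matchings. Edges in no perfect matching are deleted. A perfect matching *respects* a conflict set $P$ if it contains no pair of $P$. We allow a pair $\{e,e\}$, which forbids $e$. It can be replaced by the pairs $\{e,f\}$, with $f$ ranging over the edges at one node not incident with $e$. The QBAP on $G$ asks for a perfect matching $M$ minimizing $\max_{e,f\in M}a_{ef}$, for given numbers $a_{ef}$.

A *cube* is the union of two perfect matchings. Its components are single edges and even cycles, and a perfect matching inside it chooses one half of each cycle. A family of perfect matchings lies in one cube exactly when it matches every node in at most two ways. Let $\tau(G)$ be the least number of cubes such that every perfect matching lies in one of them.

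For example, form a string of $k$ 4-cycles, joining consecutive cycles by an edge so that each cycle is entered and left at adjacent nodes. Join two further nodes by $r$ such strings. The resulting connected graph has $\Phi=r2^{k(r-1)}$ and $\tau\le r$.

**Theorem 1.** *For a bipartite graph $G$, a list of cubes covering all perfect matchings can be computed in time $\tau(G)^{O(1)}n^{O(1)}$. Consequently, in time polynomial in $\tau(G)$ and the input length, one can decide feasibility of the MCPMPC, solve the QBAP, and approximate the MCPMPC with nonnegative costs within a factor of 2.*

A *$d$-fold encoding* in $G$ consists of a conflict set $P_0$ and edge sets $A_{i,j}$, for $1\le i\le d$ and $1\le j\le3$, with the following properties.

- (E1) For each $i$, every perfect matching respecting $P_0$ meets some $A_{i,j}$.
- (E2) For every $\chi\in\{1,2,3\}^d$, some perfect matching $M_\chi$ respects $P_0$ and meets $A_{i,j}$ only if $j=\chi(i)$.

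Given a graph on $\{1,\dots,d\}$, add to $P_0$ all pairs in $A_{i,j}\times A_{i',j}$ for adjacent $i,i'$. The resulting instance is feasible exactly when that graph is 3-colourable. Let $h(G)$ be the largest $d$ for which an encoding exists.

**Theorem 2.** *There is an absolute constant $c>0$ such that every bipartite graph $G$ with a perfect matching satisfies*
$$\lfloor c\log_2\tau(G)\rfloor\le h(G)\le\log_{3/2}\tau(G).$$

Both theorems are unconditional. For the classification we use the *non-uniform exponential time hypothesis* (ETH) in the following form: for some $\delta>0$ and all large $d$, circuits deciding 3-SAT on $d$ variables have size at least $2^{\delta d}$. By sparsification [12], the same then holds for 3-colourability and vertex cover on $d$ nodes.

**Corollary 1.** *Assume the non-uniform ETH, and let $\mathcal G$ be any class of bipartite graphs with perfect matchings.*

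1. *If $\Phi$ is polynomially bounded on $\mathcal G$, then the MCPMPC and the QBAP are polynomially solvable on $\mathcal G$.*
2. *If $\tau$ is polynomially bounded and $\Phi$ is not, then feasibility and the QBAP are polynomially solvable. The MCPMPC is not, but it has a polynomial 2-approximation for nonnegative costs.*
3. *If $\tau$ is not polynomially bounded, then neither feasibility nor the QBAP is polynomially solvable.*

**Proof.** Part 1 follows by enumeration, and the algorithms in part 2 follow from Theorem 1.

In part 3, Theorem 2 gives a sequence of graphs in $\mathcal G$ with $d$-fold encodings, where $d/\log n\to\infty$. Hard-wiring a graph and its encoding into a polynomial algorithm gives circuits of size $2^{o(d)}$ for 3-colourability. Feasibility is the QBAP with $a_{ef}\in\{0,1\}$.

In part 2, some cube has $d\ge\log_2(\Phi/\tau)$ cycles, and again $d/\log n$ is unbounded. We argue as in [2]. Forbid all edges outside the cube, and choose edges $e_i,f_i$ in opposite halves of cycle $i$. Give each $e_i$ cost 1 and all other edges cost 0. Given a graph on $d$ nodes, put $f_i$ in conflict with $f_{i'}$ whenever $i$ and $i'$ are adjacent. The optimum is the size of a minimum vertex cover. □

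The upper bound in Theorem 2 is short. Suppose that one cube contains three matchings $M_\chi$ with three different values of $\chi(i)$. On each cycle take the half used by at least two of them. Any two edges of the resulting perfect matching occur together in one of the three, so it respects $P_0$. It meets no $A_{i,j}$, contrary to (E1). Hence a cube serves at most $2^d$ vectors $\chi$, and $\tau\ge(3/2)^d$.

For the remaining proofs we may assume that **$G$ has maximum degree three**. Indeed, replace a node of larger degree by a path on three nodes, give two of its edges to one end and the rest to the other end, and repeat. Perfect matchings correspond bijectively. Each edge of the new graph is used exactly when the old matching meets a certain set of old edges. Hence cubes correspond to cubes, and encodings pull back to $G$.

We write $h=h(G)$ and $L=\log_2\tau(G)$, and assume $L\ge1$. The *trace* of $M$ on an edge set $F$ is $M\cap F$. A subgraph $G'$ is *conformal* if $G-V(G')$ has a perfect matching. Forbidding all edges outside $G'$ and that matching shows that $h(G')\le h$. Constants in $O(\cdot)$ are absolute.

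We use three known results.

- **(F1)** [7] If $(\lambda_{ij})$ is nonnegative and $(x_{ij})$ is doubly stochastic with support inside that of $\lambda$, then
$$\ln\operatorname{per}\lambda\ge\sum_{i,j}\Big(x_{ij}\ln\frac{\lambda_{ij}}{x_{ij}}+(1-x_{ij})\ln(1-x_{ij})\Big).$$
- **(F2)** [8, Theorem 1.3 and Section 1.4] If $x$ is a convex combination of common bases of two matroids of rank $k$, then they have at least $\exp\big(\sum_e x_e\ln(1/x_e)-O(k)\big)$ common bases.
- **(F3)** [9, Lemma 3.3] A *box* in $\{0,\dots,k\}^I$ is obtained by excluding one nonzero value in each coordinate. For $k\ge2$ and $b>0$ there is $c'>0$ with the following property. If covering a set of words needs at least $k^{b|I|}$ boxes, then its projection onto some $I'\subseteq I$ with $|I'|\ge c'|I|$ contains $\{1,\dots,k\}^{I'}$.

## 3. The structure of the underlying graph

We shall find an edge set that meets every perfect matching in $O(L)$ edges and whose deletion leaves a very simple graph.

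### 3.1. Rings and diamonds

Given a perfect matching $M_0$, orient the other edges from left to right and contract $M_0$. This gives a digraph $D$. We speak of *vertices* and *arcs* in digraphs, and of *nodes* and *edges* in $G$. The perfect matchings of $G$ correspond to the *packings* of $D$, that is, the sets of vertex-disjoint directed cycles.

**Lemma 1.** *In time $\tau^{O(1)}n^{O(1)}$ one can find $M_0$ and $X\subseteq M_0$ such that $|X|\le\log_{3/2}\tau$ and the directed cycles of $D-X$ are pairwise disjoint.*

**Proof.** Start with $X=\emptyset$, and consider the perfect matchings containing $X$. Suppose that they use three edges at some node. One of these edges lies in at most two thirds of the cubes of a minimum cover of this family. Add it to $X$. After at most $\log_{3/2}\tau$ steps the family lies in one cube. Breadth-first search over the three choices finds such an $X$.

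Choose $M_0\supseteq X$. Two distinct intersecting cycles of $D-X$ would leave some vertex by different arcs. Together with $M_0$, they would match a node in three ways. □

Call the cycles of $D-X$ *rings*, and let $\bar D$ be obtained from $D$ by contracting them. Then $\bar D-X$ is acyclic. The vertices of $\bar D$ partition $V$ into sets, each inducing an edge or an even cycle.

Now let $H$ be any loopless digraph, possibly with parallel arcs, and let $X'$ be a vertex set such that $H-X'$ is acyclic. A *diamond* $Z$ with source $a$ and sink $v$ consists of two distinct, internally disjoint directed $a$–$v$ paths in $H-X'$, called its *sides*. Its *boundary* $\partial Z$ consists of the arcs outside $Z$ that leave a vertex of $Z-v$ or enter a vertex of $Z-a$. An arc that does both is counted twice.

For a nonnegative circulation $z$, let $z_a$ be the flow through $a$. Let $b_a$ be $z_a$ minus the largest flow on an arc leaving $a$. Define
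$$\xi_a(z)=\min\Big\{b_a,\ \min_{Z\text{ with source }a}5z(\partial Z)\Big\},\qquad \Xi(z)=\sum_{a\notin X'}\xi_a(z).$$
Thus $\Xi$ measures the branching of $z$ while discounting nearly isolated diamonds. It is concave and homogeneous of degree one. Call $Z$ *tight* if $b_a>0$ and $5z(\partial Z)\le b_a$.

**Lemma 2.** *Every arc of a tight diamond $Z$ with source $a$ carries at least $3b_a/5$, and hence more than $z(\partial Z)$. No other tight diamond has source $a$.*

**Proof.** Each first arc carries at least $b_a-z(\partial Z)$, and the flow along a side drops by at most $z(\partial Z)$. This proves the first statement. It follows that $Z$ starts with the two heaviest arcs at $a$ and follows the unique heaviest outgoing arcs until its sides meet. This determines $Z$. □

### 3.2. A lower bound on the number of cubes

**Lemma 3.** *Let $H$ arise from $D$ by contracting some rings and deleting some arcs. Let $X'$ be a set of uncontracted vertices such that $H-X'$ is acyclic. There is an absolute constant $C_0$ such that $\Xi(z)\le C_0(L+|X'|)$ for every nonnegative circulation with all $z_a\le1$.*

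**Proof.** *Step 1: reducing the branching.* Among these circulations with at least the given value of $\Xi$, choose $z$ minimizing $\sum_{a\notin X'}b_a$. We claim that
$$\sum_{a\notin X'}b_a\le2\,\Xi(z).\tag{1}$$
Let $E^*$ be the union of the boundaries of the tight diamonds, so that $z(E^*)\le\Xi(z)/5$. Suppose that $\xi_a<b_a$. Then $a$ has a tight diamond $Z_a$, with first arcs $e,e'$ and $z_e\le z_{e'}$. Call the side containing $e$ *light*.

The light side meets $E^*$. Otherwise, move a small amount of flow from it to the other side. Interior vertices of that side carry at most $z_{e'}+z(\partial Z_a)<z_a\le1$, so the move is allowed. It decreases $b_a$ and, by Lemma 2, leaves every other $b_u$ unchanged. No boundary of a tight diamond loses flow, so a sufficiently small move decreases no $\xi_u$. This contradicts the choice of $z$.

Different light sides are arc-disjoint. Otherwise, trace two of them backwards from a common arc. By Lemma 2 they agree until we reach the source $a'$ of one, which is interior to the other diamond $Z_a$. The light first arc at $a'$ then lies in $Z_a$, while an arc at least as heavy lies in $\partial Z_a$. This contradicts Lemma 2.

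Hence the sum of $b_a$ over the vertices with $\xi_a<b_a$ is at most $\frac53z(E^*)$, which proves (1).

*Step 2: diamonds.* Discard arcs of zero flow. For an arc $e$ from $a$ to $v$, put
$$p_e=z_e/z_a,\qquad q_e=z_e/z_v,\qquad r_e=\sqrt{p_eq_e},\qquad \lambda_e=r_e\exp(\ell_a/4),$$
where $\ell_a=\xi_a/(160z_a)$ for $a\notin X'$ and $\ell_a=0$ for $a\in X'$. For an arc set $A$, write $p(A),q(A),r(A),\lambda(A)$ for the products over $A$. Since $\ell_a\le1-p_e$, we have $\lambda_e\le r_ep_e^{-1/4}\le1$.

We claim that the sides $A,B$ of every diamond $Z$ from $a$ to $v$ satisfy
$$r(A)+r(B)\le1-\ell_a.\tag{2}$$
Put $t_A=z_ap(A)=z_vq(A)$, define $t_B$ similarly, and let $t=t_A+t_B$. Then $t\le\min(z_a,z_v)$ and $r(A)+r(B)=t/\sqrt{z_az_v}$. If (2) fails, then $t>(1-2\ell_a)\max(z_a,z_v)$, and so
$$\Delta:=\max(z_a,z_v)-t<4\ell_az_a=\xi_a/40.$$
Since $b_a\le z_a-t_B\le t_A+\Delta$, we get $t_A\ge\Delta$. Therefore the first arc $e$ and the last arc $f$ of $A$ each carry at most $2t_A$. Equivalently, $p(A-e)\ge\frac12$ and $q(A-f)\ge\frac12$.

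An interior vertex $u$ divides $A$ into an initial part $A'$ and a final part $A''$, with $t_A=z_uq(A')p(A'')$. Hence $z_u\le4t_A$. The flow leaving $A$ at interior vertices is thus at most
$$4t_A\sum_{e''\in A-e}(1-p_{e''})\le4t_A\ln\frac{z_e}{t_A}\le4(z_e-t_A).$$
Adding the bound for $B$ and the other arcs leaving $a$, the outgoing boundary carries at most $4\Delta$. By symmetry, so does the incoming boundary. Then $\xi_a\le40\Delta<\xi_a$, a contradiction. This proves (2).

*Step 3: the weight of a cube.* Let $A,B$ be disjoint nonempty arc sets of $H-X'$, each a union of vertex-disjoint paths. Suppose that they have the same *divergence* (outdegree minus indegree) at every vertex. We claim that
$$\lambda(A)+\lambda(B)\le1.\tag{3}$$
The topologically first vertex $a$ of $A\cup B$ has outgoing arcs $e\in A$ and $e'\in B$. The last vertex has incoming arcs in both sets, so $q(A)+q(B)\le1$.

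If the two paths starting at $a$ meet again, they contain a diamond, and (2) applies. Otherwise they end at different vertices. Then $A$ contains a second path, whose start has outgoing arcs in both $A$ and $B$. This gives $p(A-e)+p(B-e')\le1$, and so $p(A)+p(B)\le\max(p_e,p_{e'})\le1-\ell_a$. In both cases, using Cauchy–Schwarz in the second,
$$r(A)+r(B)\le\sqrt{1-\ell_a}.$$
Moreover,
$$\lambda(A)\le\exp(\ell_a/4)\,r(A)\,p(A-e)^{-1/4}=\exp(\ell_a/4)\,r(A)^{1/2}p_e^{1/4}q(A)^{1/4},$$
and similarly for $B$. Hölder's inequality bounds the sum by $\exp(\ell_a/4)(1-\ell_a)^{1/4}\le1$. This proves (3).

Every packing of $H$ lifts to a packing of $D$, by following each visited contracted ring from its entry to its exit. Fix a cube. The total $\lambda$-weight of the packings whose lifts lie in it is at most a product over its components. Each factor is the sum, over the halves that occur in such lifts, of the weight of their $H$-arcs.

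A single edge, or a cycle with only one occurring half, contributes at most 1. At most $2|X'|$ cycles meet the nodes of $X'$, and each contributes at most 2. For any other cycle, the two halves cover the same nodes, so their sets $A,B$ of $H$-arcs have equal divergence. If one set were empty, acyclicity would make both empty. One half would then be a whole contracted ring, which no lift contains. So (3) applies. Summing over a minimum cover gives
$$\sum_{N\text{ a packing of }H}\lambda(N)\le\tau\,4^{|X'|}.\tag{4}$$

*Step 4: the total weight.* The left side of (4) is the permanent of the identity matrix plus the weighted adjacency matrix. Apply (F1) with $\varepsilon z_e$ on the arcs and $1-\varepsilon z_a$ on the diagonal. Parallel arcs may first be subdivided, which changes neither side of (F1). With $\psi(x)=x+(1-x)\ln(1-x)$, the lower bound simplifies to
$$\frac\varepsilon4\sum_az_a\ell_a+\sum_e\psi(\varepsilon z_e)-\sum_a\psi(\varepsilon z_a).$$
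For $\varepsilon\le\frac12$ we have $\psi\ge0$ and $0\le\psi'\le2\varepsilon$ on $[0,\varepsilon]$. Compare each vertex with its heaviest outgoing arc and use (1). This gives
$$\ln\tau+|X'|\ln4\ge\frac{\varepsilon\,\Xi(z)}{640}-2\varepsilon^2\big(2\,\Xi(z)+|X'|\big).$$
Taking $\varepsilon=1/5120$ completes the proof. □

A packing of $D$ may visit a ring many times, so Lemma 3 does not apply directly to $\bar D$.

**Lemma 4.** *Let $y$ be a convex combination of packings of $D$. The circulation it induces in $\bar D$ has $\Xi=O(L)$, where $\Xi$ is taken with respect to $X$.*

**Proof.** Let $f_R$ be the flow leaving ring $R$. Call $R$ *busy* if $f_R>\Lambda:=4C_0+2$. Add one unit of flow around each busy ring, and add one of its vertices to $X$, obtaining $X'$. All vertex flows in $D$ are now at most 2.

Two vertices of a ring are joined by only one path in $D-X$. Hence no diamond has both its source and its sink on the same ring. If a diamond meets a busy ring, following that ring forwards or backwards therefore yields a ring arc in its boundary. Such a diamond has boundary flow at least 1.

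First, on each other ring subtract the minimum arc flow and delete an arc that becomes empty. For a vertex $u\notin X'$ of a busy ring, $\xi_u$ then equals the flow leaving the ring at $u$. Lemma 3 gives
$$\sum_{R\text{ busy}}(f_R-1)\le2C_0(L+|X'|).$$
By the choice of $\Lambda$, it follows that $\sum_{R\text{ busy}}f_R\le4C_0(L+|X|)=O(L)$. In particular $|X'|=O(L)$.

Second, contract the other rings instead of breaking them. All vertex flows are at most $\Lambda$, so Lemma 3 gives $\Xi=O(L)$ in this digraph. Its diamonds avoiding the busy rings are diamonds of $\bar D$ with the same boundaries, and the others have boundary flow at least 1. Thus passing to $\bar D$ multiplies $\xi_a$ by at most $\Lambda$ at every vertex outside the busy rings. A busy ring $R$ contributes at most $f_R$. □

### 3.3. The structure theorem

**Theorem 3.** *Given $M_0$ and $X$, one can find in polynomial time a set $S$ of arcs of $\bar D$ with the following properties.*

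- (S1) *Every perfect matching has $O(L)$ edges in $S$.*
- (S2) *Every undirected cycle of $T=\bar D-S$ is a diamond whose boundary lies in $S$.*

**Proof.** Let $y^0$ be an average of packings that together use all arcs. Choose $y^*$ maximizing $\Xi(y+y^0)$ over the convex combinations $y$ of packings, and put $z=y^*+y^0$. By Lemma 4, $\Xi(z)=O(L)$.

Each $\xi_a$ is a minimum of linear functions. There is one function $5z(\partial Z)$ for each diamond with source $a$. There is also one for each arc leaving $a$, namely the total flow on the other outgoing arcs. By optimality, there is a vector $w=\sum_aw^a$ such that $w\cdot y\le w\cdot y^*$ for all feasible $y$, where $w^a$ is a convex combination of the functions attaining $\xi_a(z)$. Also $w\ge0$ and $w\cdot y^*\le w\cdot z=\Xi(z)$.

Put all arcs leaving $X$ into $S$. Let $a\notin X$ have at least two outgoing arcs. Since $z>0$, Lemma 2 shows that at most one diamond $Z_a$ occurs in $w^a$. If its coefficient is at least $\frac12$, put $\partial Z_a$ into $S$. Otherwise put into $S$ all arcs leaving $a$ except one of largest coefficient. Every arc added in these two ways has $w_e\ge\frac14$. Hence $|M\cap S|\le|X|+4\,\Xi(z)$, proving (S1).

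The digraph $T$ is acyclic, so an undirected cycle has a vertex $a$ with two outgoing arcs on it. Then $\partial Z_a\subseteq S$, and the cycle must follow both sides of $Z_a$. This proves (S2).

Finally, for a diamond from $a$ to $v$,
$$z(\partial Z)=\sum_{u\in Z-v}z_u+\sum_{u\in Z-a}z_u-2\sum_{e\in Z}z_e.$$
Minimizing this for given $a,v$ is a minimum cost flow problem in an acyclic digraph. The ellipsoid method [13] therefore finds $y^*$ and the dual coefficients in polynomial time. □

By (S2), the diamonds of $T$ are arc-disjoint. An interior vertex of one lies on no other, and a vertex is the source of at most one and the sink of at most one. From now on, let $\Gamma=G-S$ and $K=\max_M|M\cap S|=O(L)$.

## 4. The algorithm

**Lemma 5.** *Let $W\subseteq V$ be such that $G-W$ has a perfect matching, and let $t$ edges of $\Gamma$ leave $W$. Then the perfect matchings of $\Gamma[W]$ are covered by at most $4^t2^{10h}$ cubes. These can be listed in time $2^{O(t+h)}n^{O(1)}$.*

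**Proof.** The difference of two perfect matchings of $\Gamma[W]$ has zero divergence in $T$. By (S2), all these matchings agree on the arcs outside the diamonds. On each diamond, either they all agree, or each uses precisely one of the two sides. Call diamonds of the second kind *variable*.

At most $t$ vertices of $T$ have nodes both inside and outside $W$. Fix the side used in each variable diamond containing such a vertex. This gives at most $4^t$ cases. Consider one nonempty case, and call the other variable diamonds *free*.

Every vertex of a free diamond lies inside $W$. A perfect matching uses either no arc at such a vertex, or one incoming and one outgoing arc. An edge or an even cycle remains perfectly matchable when one left node and one right node are deleted. Hence the sides of the free diamonds can be chosen independently. Once the sides of the diamonds through a vertex are chosen, at most two matchings remain inside that vertex.

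Call a vertex *bad* if one of its nodes is matched in three ways in this case. Let $N$ free diamonds contain a bad vertex. Fixing their sides leaves every node with at most two possibilities, so $2^N$ cubes suffice.

Let each of these $N$ diamonds nominate one bad vertex. There are at least $N/2$ nominees, and a diamond contains at most three. So we can select $N/10$ nominees with no two on a common diamond. Their three-way choices are independent. The three edges at each of the corresponding nodes form an encoding, and therefore $N\le10h$.

Variable diamonds and bad vertices are identified by ordinary matching computations. □

**Proof of Theorem 1.** Compute $X$ and $S$. A cube has at most $2K$ edges in $S$, so there are at most $\tau4^K$ traces on $S$. List them by backtracking with a matching test. For each trace, apply Lemma 5 to the set $W$ of uncovered nodes. Here $t\le4K$ and $h=O(L)$, so we obtain $\tau^{O(1)}$ cubes within the stated time.

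In a cube, use one Boolean variable for each cycle. Conflicts become clauses with at most two literals, so feasibility is 2-SAT. Nonnegative costs give a minimum weight 2-SAT instance, which has a polynomial 2-approximation [14]. We return the best solution over all cubes. For the QBAP, try each threshold and declare the pairs exceeding it to be conflicts. □

## 5. The lower bound

We first show that many traces on sets met a fixed number of times yield a large encoding.

**Lemma 6.** *Let $G'$ be a conformal subgraph with edge sets $F_1,\dots,F_m$, not necessarily disjoint. Suppose that every perfect matching of $G'$ has exactly $k_j$ edges in $F_j$, and put $k=\sum_jk_j$. Then these matchings have $2^{O(k+h)}$ traces on $\bigcup_jF_j$.*

**Proof.** Discard the sets with $k_j=0$, and partition each other $F_j$ independently at random into $k_j$ classes. A trace has one edge in every class with probability $\prod_jk_j!/k_j^{k_j}\ge\exp(-k)$. Fix a partition for which at least this fraction of the traces do, and regard these $N$ traces as words of length $k$. Let $P_0$ consist of the pairs of distinct edges in a common class. Every perfect matching respecting $P_0$ has exactly one edge in each class.

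We claim that there are integers $s_i\ge0$ with $N\le\prod_i4^{s_i+1}$, and a nonempty subfamily in which every prefix of length $i-1$ has at least $2^{s_i}$ one-letter extensions. Let $N_s$ count the prefixes of length $k-1$ whose number of extensions lies in $[2^s,2^{s+1})$. Then $N\le\sum_sN_s2^{s+1}$, so $N\le N_s4^{s+1}$ for some $s$. Induction on these prefixes proves the claim.

Put $d_i=\lfloor s_i/5\rfloor$ and $d=\sum_id_i$, so that $N\le2^{10(d+k)}$. In class $i$, give every edge an independent uniform label from $\{1,2,3\}^{d_i}$. Given a target in $\{1,2,3\}^d$, try to build a word with these labels one letter at a time. Step $i$ cannot fail if $d_i=0$. Otherwise it fails with probability at most
$$(1-3^{-d_i})^{2^{s_i}}\le\exp(-10).$$
Thus some labelling realizes at least $2.9^d$ targets. A box contains only $2^d$ targets, so by (F3) all patterns occur on some $\Omega(d)$ label positions. For each such position, divide its class into three sets according to the label value. These sets and $P_0$ form an encoding. Hence $d=O(h)$. □

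**Lemma 7.** *For every $U\subseteq V$, the set $V$ can be partitioned into $O(|U|+1)$ parts, each containing at most one node of $U$ and left by $O(1)$ edges of $\Gamma$.*

**Proof.** The undirected graph of $T$ has edge-disjoint cycles, so its treewidth is at most two. Arcs outside the diamonds are bridges of $\Gamma$, and each vertex of $T$ meets at most four diamond arcs. Thus, up to bridges and subdivisions, $\Gamma$ arises by replacing each vertex of $T$ with at most four nodes. It has bounded treewidth.

Take a tree decomposition of bounded width and attach each node of $\Gamma$ as a leaf to a bag containing it. Duplicating bags makes the tree subcubic. Since $\Gamma$ is subcubic, each tree edge defines a cut with $O(1)$ edges of $\Gamma$.

Mark the leaves in $U$ and the branch points of the subtree spanning them. Delete all tree edges at marked points. There are $O(|U|+1)$ components, each incident with at most three deleted edges. Their sets of attached nodes form the partition. □

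**Proof of Theorem 2.** The upper bound was proved in Section 2. If the lower bound fails, there is a sequence of graphs with $L\to\infty$ and $h=o(L)$. Fix a large integer $g$. We shall cover all perfect matchings by $2^{O(L/g)+o(L)}$ cubes, where the $o(L)$ term may depend on $g$. For large $g$ this contradicts $\tau=2^L$.

*Step 1: levels.* Integral duality for the assignment problem gives integers $\pi_v$ with the following properties. For each edge $uv$ with left end $u$, we have $\pi_u-\pi_v\ge0$, and $\pi_u-\pi_v\ge1$ if $uv\in S$. The left values minus the right values sum to $K$.

Define *level* $j$ as $\{uv\in E:\pi_v<j\le\pi_u\}$. It consists of all edges leaving $\{v:\pi_v\ge j\}$, and each of them leaves from a left node. Therefore every perfect matching has the same number $k_j$ of edges in level $j$, and $\sum_jk_j=K$.

Let $S^+\supseteq S$ be the union of the levels. A perfect matching has at most $K$ edges in $S^+$. Hence there are at most $\tau4^K=2^{O(L)}$ traces on $S^+$.

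After shifting $\pi$, we may assume that $\sum_{g\mid j}k_j\le K/g$. Fix the trace on the levels divisible by $g$. By Lemma 6 there are $2^{O(L/g)+o(L)}$ cases, and we treat one of them. Delete the edges of these levels and the nodes covered by the fixed trace, obtaining $G_1$. The two ends of an edge of $G_1$ have the same value of $\lfloor\pi/g\rfloor$, so that edge lies in fewer than $g$ levels.

*Step 2: a short list of edges.* For $1\le i<g$, let $U_i$ be the set of nodes of $G_1$ with $(\pi\bmod g)\ge i$. The edges of $G_1$ in levels congruent to $i$ are exactly those leaving $U_i$, and they all leave from left nodes.

Consider the sets of these edges that have distinct ends in $U_i$ and leave the rest of $G_1[U_i]$ perfectly matchable. They are the bases of a matroid, obtained from the dual of a transversal matroid by replacing each node with one parallel copy per cut edge at it. The other side of the cut gives a second matroid. The common bases are exactly the traces on the cut, and the rank is at most $K$.

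Apply (F2) for each $i$. Every convex combination $x$ of perfect matchings in our case satisfies
$$\sum_{e\in S^+}x_e\ln(1/x_e)=O(gL).\tag{5}$$

Take any nonempty set of their traces on $S^+$, and let $x$ be its average. Let $m(u)$ be the sum of the coordinates $x_e$ that are smaller than $\exp(-u)$. By (5), $\int_0^\infty m(u)\,du=O(gL)$. Since $\int du/u$ diverges, there is a $u\ge g$, bounded in terms of $g$ alone, with $m(u)\le L/(gu)$. Put
$$R=\{e\in S^+:x_e\ge\exp(-u)\},\qquad \rho=\frac{2L}{gu}.$$
Then $|R|\le K\exp(u)$, and $R$ contains the trace fixed in Step 1. At least half of the chosen traces have at most $\rho$ edges outside $R$.

Remove those traces and repeat. This covers our case by $O(L)$ families, each with its own $u,R,\rho$. It suffices to cover one such family $\mathcal F$. Call the edges of $S^+\setminus R$ *stray*. Every $M\in\mathcal F$ has at most $\rho$ stray edges, each lying in fewer than $g$ levels.

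*Step 3: sites and states.* Apply Lemma 7 to the ends of the edges of $R$, and call the parts *sites*. There are $O(L\exp(u))$ sites. Let $Y$ consist of $R$ and the edges of $\Gamma$ between different sites. Each site meets $O(1)$ edges of $Y$.

The *state* of $M$ at a site is the set of edges of $M\cap Y$ meeting it. There are $O(1)$ possible states. We say that $M$ *touches* the site if one of its stray edges has an end there. At an untouched site, all edges of $M$ meeting the site are in $Y$ or lie inside the site.

A *completion* of a state adds edges outside $Y$ and inside the site, so as to form a matching that covers the site. At untouched sites, completions can be exchanged independently, and the result is again a perfect matching of $G$. Call a set of states *bad* if their completions match some node of the site in three ways. Every bad set has a bad subset of size at most three.

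Suppose that $d$ distinct sites have bad sets, and that every choice of one state from each set is realized by a matching touching none of these sites. The three edges at the corresponding nodes form an encoding, so
$$d\le h.\tag{6}$$
In particular, each $M$ has at most $h$ untouched sites whose state is bad by itself.

For $k=2,3$, introduce a coordinate for every site and every bad set of $k$ states there. Give $M$ the value $j$ if the site is untouched and has the $j$th state of that set, and the value 0 otherwise. There are $O(L\exp(u))$ coordinates, with $O(1)$ per site. By (6), all nonzero patterns can occur on only $O(h)=o(L)$ coordinates. As $u$ is bounded, (F3) shows that $2^{o(L)}$ boxes cover these words.

Thus $\mathcal F$ splits into $2^{o(L)}$ classes with the following property. At each site, the states of the members of a class that do not touch it include no bad pair or triple.

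*Step 4: exceptional sites.* Call a site *exceptional* for $M$ if it is touched or its state is bad by itself. For large $L$ there are at most $2\rho+h\le3\rho$ such sites. Subdivide each class according to the exceptional sites and their states. Since $u\ge g$, the number of subclasses is at most
$$\big(O(L\exp(u)/\rho)\big)^{3\rho}=2^{O(\rho u)}=2^{O(L/g)}.$$

Fix a subclass. By Step 3, it matches each node outside the exceptional sites in at most two ways. Let $W$ consist of the nodes of the exceptional sites that are not covered by their fixed states. Both ends of a stray edge of a member lie in exceptional sites. Hence every member $M$ restricts to a perfect matching of $G[W]$.

Any perfect matching of $G[W]$ extends to one of $G$ by the rest of $M$. It therefore has the same number of edges in each level as the restriction of $M$. These numbers sum to at most $g\rho$, because the edges of $S^+$ in that restriction are stray. By Lemma 6, $G[W]$ has $2^{O(g\rho+h)}$ traces on $S^+$, each with at most $g\rho$ edges.

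Fix one such trace, and let $W'$ be the uncovered part of $W$. The remaining edges form a perfect matching of $\Gamma[W']$. The graph $G-W'$ has a perfect matching, and $O(g\rho)$ edges of $\Gamma$ leave $W'$. By Lemma 5, the subclass splits altogether into $2^{O(g\rho+h)}$ families that match every node in at most two ways. Each lies in one cube.

Finally, $g\rho=2L/u\le2L/g$. Multiplying the numbers of cases in the four steps gives $\tau\le2^{O(L/g)+o(L)}$, the required contradiction. □

## 6. Concluding remarks

Under the non-uniform ETH, two numbers determine which classes of bipartite graphs are tractable with arbitrary conflicts. The number of perfect matchings governs exact minimization. The number of cubes needed to cover them governs feasibility and the QBAP. The disjoint 4-cycles of [2] are the extreme example separating the two, with $\Phi=2^{n/4}$ and $\tau=1$.

The exponent in Theorem 1 is large, and we have not tried to make the algorithm practical. Bipartiteness is used in the digraph representation, in both counting inequalities, and in the integral dual that defines the levels. Whether Theorems 1 and 2 hold for general graphs is left open.
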